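# Worst-case Dependence versus Independence for the Conditional Value-at-risk of Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the marginal distribution model of regret can depart from the model with independent objective coefficients. The ratio of the two optimal values is unbounded, so we study the factor by which independent noise must be scaled to match the worst-case dependence. The underlying problem may be a combinatorial, linear or convex program with a value function of polynomial growth. It enters through its interaction order $k$, which compares the Hessian of the value function with its diagonal. Suppose that the marginals are shifted and scaled copies of a symmetric random variable $\xi$ with finite moments, and fix an integer $k\ge2$. A factor valid for all problems of order at most $k$, in every dimension, exists if and only if $\|\xi\|_{2p}\le A\|\xi\|_p$ for some $A$ and all $p\ge1$. In that case we find the best factor at every conditional value-at-risk level $\alpha<1$, up to constants depending only on $A$. For Gaussian marginals it is of order $\sqrt{k\log(2/(1-\alpha))}$. For expected regret with Gaussian or bounded $\xi$, it is of order $\sqrt k$ for each individual problem. The proof rests on a dimension-free inequality comparing an arbitrary coupling with a product distribution.

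## 1 Regret under Unknown Dependence

Consider an optimization problem with objective coefficients $\boldsymbol c\in\Re^N$ and a known cost $g$:

$$Z(\boldsymbol c)=\max\{\boldsymbol c^T\boldsymbol y-g(\boldsymbol y)\mid \boldsymbol y\in\mathcal X\subseteq\Re^N\}.\tag{1.1}$$

We assume that the maximum is always attained and that the convex function $Z$ has at most polynomial growth. Linear combinatorial optimization is the case $g=0$, $\mathcal X\subseteq\{0,1\}^N$. A decision $\boldsymbol x\in\mathcal X$ taken before $\boldsymbol c$ is revealed has regret

$$R(\boldsymbol x,\boldsymbol c)=Z(\boldsymbol c)-\boldsymbol c^T\boldsymbol x+g(\boldsymbol x)\ge0 .$$

For $\alpha\in[0,1)$, the conditional value-at-risk $\mathrm{CVaR}_\alpha$ is the mean of the worst $1-\alpha$ fraction of the outcomes.

Natarajan, Shi and Toh [13] proposed minimizing the largest CVaR of regret that is compatible with given marginal distributions. Let $\xi$ be a nonzero symmetric random variable with finite moments of all orders. Let the $i$th marginal be the law of $\mu_i+\sigma_i\xi$ with $\sigma_i\ge0$, and let $\mathbb P$ be the set of all joint distributions with these marginals. The optimal value of their model is

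$$W_\alpha=\inf_{\boldsymbol x\in\mathcal X}\ \sup_{P\in\mathbb P}\ \mathrm{CVaR}^P_\alpha\big(R(\boldsymbol x,\tilde{\boldsymbol c})\big).\tag{1.2}$$

The usual alternative is to assume independence. Let $\boldsymbol\xi$ be a vector of independent copies of $\xi$, and let $\circ$ denote the componentwise product. For $K\ge1$, define

$$I_\alpha(K)=\inf_{\boldsymbol x\in\mathcal X}\ \mathrm{CVaR}_\alpha\big(R(\boldsymbol x,\boldsymbol\mu+K\boldsymbol\sigma\circ\boldsymbol\xi)\big).\tag{1.3}$$

Clearly $I_\alpha(1)\le W_\alpha$. This paper asks how much more pessimistic (1.2) can be.

For $0$-$1$ problems, the inner supremum in (1.2) is a convex program [13], by an extension of the bound of Meilijson and Nadas [12]. For general linear programs, even the worst-case expectation is NP-hard to compute (Chen et al. [7]). Bitar [3] has studied the same criterion over Wasserstein balls.

The comparison with independence is known as the correlation gap. Agrawal et al. [1] bound it by $e/(e-1)$ for nonnegative monotone submodular functions, and Husić et al. [9] refine the bound for matroids. These results concern ratios of objective values, and they do not survive the subtraction that defines regret. For illustration, choose one of two items with Gaussian payoffs of unit variance whose means differ by $\Delta$. Then

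$$\frac{W_0}{I_0(1)}=\frac{\mathbb E[2\xi-\Delta]^+}{\mathbb E[\sqrt2\,\xi-\Delta]^+}\longrightarrow\infty\qquad(\Delta\to\infty).$$

On the other hand, $W_0=I_0(\sqrt2)$ for every $\Delta$. We therefore look for the smallest *scaling factor* $K$ such that

$$I_\alpha(1)\le W_\alpha\le I_\alpha(K)\qquad\text{for all }\boldsymbol\mu\text{ and }\boldsymbol\sigma .\tag{1.4}$$

The closest results are comparison theorems in probability. The interpolation behind the Slepian and Sudakov–Fernique inequalities (see Chatterjee [6]) applies to jointly Gaussian vectors. The comparison theorem of Talagrand [16] and its convex order form by van Handel [17] drop joint normality, but require subgaussian bounds on linear combinations of the coordinates. Latała and Tkocz [11] obtain related results under growth conditions on moments. With only Gaussian marginals known, the convex order theorem gives a factor of order $\sqrt N$.

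We replace $N$ by the interaction order $k$ of the problem, defined in Section 2. It is at most $2$ for subset selection, spanning trees and polymatroids, and at most $m+1$ for a linear program with $m$ constraints besides bounds on the variables. With $\|\cdot\|_p$ the $L^p$ norm, the answer is

$$\Lambda(k,\alpha,\xi)=\sup_{L\ge1}\ \max\Big\{1,\sqrt{k/L}\Big\}\,\frac{\|\xi\|_{\max\{L,\ell\}}}{\|\xi\|_{\max\{1,L/k\}}},\qquad \ell=\log_2\frac2{1-\alpha},\tag{1.5}$$

provided that $\|\xi\|_{2p}/\|\xi\|_p$ is bounded. Table 1 lists some cases.

**Table 1:** Best scaling factor over all problems of order at most $k$, for integer $k\ge2$, up to constants depending on the law of $\xi$

| Law of $\xi$ | Scaling factor |
|---|---|
| Bounded | $\sqrt k$ |
| Gaussian | $\sqrt{k\ell}$ |
| Laplace | $k+\sqrt k\,\ell$ |
| Symmetric Weibull of shape $r$ | $k^{1/r}+\sqrt k\,\ell^{1/r}$ |
| Lognormal with a random sign | $\infty$ |

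The results are organized as follows.

1. Section 2 introduces the interaction order and the regularity condition on moments.

2. In Section 3, every symmetric random vector with finitely many values is written as a conditional expectation of a martingale driven by fair coins. The bounds on each coordinate of the martingale involve only the corresponding marginal.

3. Section 4 compares an arbitrary centered random vector with an independent vector whose coordinates are symmetric and regular, for all convex functions of order at most $k$. The hypothesis involves only marginal moments.

4. Section 5 proves that (1.5) is the best factor for regular $\xi$, up to constants, and that no factor exists otherwise. It also treats individual problems and interval data. Section 6 gives examples.

## 2 Interaction Order and Regular Marginals

### 2.1 Interaction Order

A *mollification* of $f$ is its convolution with a smooth, compactly supported probability density.

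**Definition 1.** *The interaction order of a convex function $f:\Re^N\to\Re$ is the smallest $k\ge1$ such that every mollification $F$ of $f$ satisfies*

$$\boldsymbol v^T\nabla^2F(\boldsymbol z)\,\boldsymbol v\le k\sum_{i=1}^Nv_i^2\,\partial_{ii}F(\boldsymbol z)\qquad\text{for all }\boldsymbol z,\boldsymbol v\in\Re^N.\tag{2.1}$$

*The order of problem (1.1) is the order of $Z$.*

The order is at most $N$. It is unchanged by translating $f$ or adding an affine function, so $R(\boldsymbol x,\cdot)$ has the order of $Z$. For a $C^2$ function it suffices to check (2.1) for $f$ itself. Parameters of this kind govern parallel coordinate descent (Bradley et al. [4], Richtárik and Takáč [14]).

**Lemma 1.** *Suppose $g=0$ and $\mathrm{conv}(\mathcal X)$ is a polytope with at least two vertices. Then the order of (1.1) is the largest number of coordinates in which two adjacent vertices differ.*

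*Proof.* The gradient of $Z$ is constant in the interior of the normal cone of each vertex. Across the normal cone of an edge with edge vector $\boldsymbol e$, which is orthogonal to $\boldsymbol e$, the gradient jumps by $\boldsymbol e$. The distributional Hessian of $Z$ is therefore the sum over the edges of $\boldsymbol e\boldsymbol e^T/|\boldsymbol e|$ times the surface measure on the normal cone.

If $\boldsymbol e$ has $s$ nonzero entries, then $(\boldsymbol e^T\boldsymbol v)^2\le s\sum_ie_i^2v_i^2$, which gives the upper bound. Equality holds for $v_i=1/e_i$ on the support of $\boldsymbol e$. Mollifying on a small scale at a relative interior point of its normal cone gives the lower bound. □

### 2.2 Regular Marginals

The next condition appears in Latała and Tkocz [11].

**Definition 2.** *For $A\ge1$, a random variable $Y$ with finite moments is $A$-regular if $\|Y\|_{2p}\le A\|Y\|_p$ for all $p\ge1$.*

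Iterating the definition gives

$$\|Y\|_{\lambda p}\le A\lambda^{\log_2A}\|Y\|_p\qquad(\lambda,p\ge1).\tag{2.2}$$

Below, $C$ is a universal constant and $c_A,C_A$ are positive constants depending only on $A$. Their values may change from line to line.

For an integrable $Y$ with quantile function $F_Y^{-1}$, put $T_Y(u)=\int_{1-u}^1F_Y^{-1}(s)\,ds$. This function is concave, and $T_Y(u)=T_Y(1-u)$ if $Y$ is symmetric. We use the following standard fact on the convex order [15, Section 3.A]. If $V$ and $Y$ are centered and $T_V\le T_Y$ on $[0,1]$, then $\mathbb E\phi(V)\le\mathbb E\phi(Y)$ for every convex $\phi$. Replacing one coordinate at a time extends this to convex functions of vectors with independent coordinates.

**Lemma 2.** *If $Y$ is symmetric and $A$-regular, then $T_Y(2^{-p})\ge c_A2^{-p}\|Y\|_p$ for all $p\ge1$.*

*Proof.* Let $p_0=\log_2(8A^2)$. For $q\ge1$, symmetry and the Paley–Zygmund inequality for $|Y|^q$ give

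$$P\big(Y\ge\tfrac12\|Y\|_q\big)\ge\tfrac12(1-2^{-q})^2A^{-2q}\ge2^{-p_0q}.$$

For $p\ge p_0$, take $q=p/p_0$ to obtain $T_Y(2^{-p})\ge2^{-p-1}\|Y\|_{p/p_0}$. For $1\le p<p_0$, concavity gives $T_Y(2^{-p})\ge2^{1-p}T_Y(1/2)=2^{-p}\|Y\|_1$. In both cases (2.2) completes the proof. □

## 3 A Martingale Bound for Arbitrary Couplings

Inequality (2.1) lets us replace a small move shared by many coordinates with independent moves. To use it, we must first build an arbitrary coupling from small moves. The construction below uses a random codebook, as in source coding, and sorts values by rarity, as in chaining.

Independent samples of the vector are placed on the leaves of a binary tree, and coin tosses select one leaf. Each coordinate waits until the remaining subtree contains a value that is unusually large for a subtree of that size. It then bets on the tosses that lead to this value.

**Theorem 1.** *Let $\boldsymbol X$ take finitely many values in $\Re^N$ and have the same law as $-\boldsymbol X$. There are an integer $n\ge1$, a finitely valued random element $\mathcal L$, fair signs $\varepsilon_n,\dots,\varepsilon_1$ independent of each other and of $\mathcal L$, and random variables $H_i\in\{1,\dots,n\}$ and $w_{ij}$ with the following properties.*

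*(a) The event $\{H_i=j\}$ and the variable $w_{ij}$ are determined by $\mathcal L,\varepsilon_n,\dots,\varepsilon_{j+1}$.*

*(b) $w_{ij}=0$ for $j>H_i$, and $|w_{ij}|\le48\|X_i\|_{H_i}/H_i$ for $j\le H_i$.*

*(c) $P(H_i\ge h)\le2^{1-h}$ for $h\ge1$.*

*(d) There is a function $\boldsymbol X^*$ of $(\mathcal L,\boldsymbol\varepsilon)$ with the law of $\boldsymbol X$ such that $\mathbb E\big[\sum_jw_{ij}\varepsilon_j\mid\boldsymbol X^*\big]=X_i^*$ for every $i$.*

*Proof.*

**Step 1: The construction.** Define the $i$-level of a vector $\boldsymbol z$ in the support of $\boldsymbol X$ as the smallest integer $h\ge1$ with $|z_i|\le16\|X_i\|_h$. It is finite because $\|X_i\|_h\to\|X_i\|_\infty$. Let $n$ be at least as large as all these levels. By Markov's inequality,

$$P(\text{the $i$-level of }\boldsymbol X\text{ is at least }h)\le16^{1-h}.\tag{3.1}$$

Let $\mathcal L=(\boldsymbol X(\boldsymbol\omega))$ consist of independent copies of $\boldsymbol X$, indexed by the leaves $\boldsymbol\omega\in\{-1,1\}^n$. The $i$-level of a leaf is that of its label. Put $\boldsymbol X^*=\boldsymbol X(\boldsymbol\varepsilon)$, which has the law of $\boldsymbol X$ and is independent of $\boldsymbol\varepsilon$. Define the nested sets

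$$\Gamma_h=\{\boldsymbol\omega\mid\omega_j=\varepsilon_j\text{ for all }j>h\},\qquad|\Gamma_h|=2^h.$$

Let $H_i$ be the largest $h\le n$ such that $\Gamma_h$ contains a leaf of $i$-level at least $h$. The value $h=1$ always qualifies. Let $\boldsymbol\omega^i$ be the first such leaf of $\Gamma_{H_i}$ in a fixed ordering of the leaves. By the maximality of $H_i$ and the choice of $n$, the $i$-level of $\boldsymbol\omega^i$ is exactly $H_i$. For $h\ge2$, (3.1) gives

$$P(H_i\ge h)\le\sum_{j\ge h}2^j16^{1-j}=\tfrac{128}7\,8^{-h}\le2^{1-h},$$

which proves (c).

**Step 2: The chosen leaf is often the final one.** The rule for $\boldsymbol\omega^i$ uses the labels only through their $i$-levels. Hence $P(\boldsymbol\omega^i=\boldsymbol\varepsilon\mid\boldsymbol X^*)=\pi_i(h)$ depends only on the $i$-level $h$ of $\boldsymbol X^*$.

Condition on $\boldsymbol\varepsilon$ and $\boldsymbol X^*$. With probability at least $1-\sum_{j\ge2}2^j16^{1-j}=5/7$, there is no $j\ge2$ for which $\Gamma_j\setminus\{\boldsymbol\varepsilon\}$ contains a leaf of $i$-level at least $j$. On this event, $\boldsymbol\omega^i=\boldsymbol\varepsilon$ if $h\ge2$. If $h=1$, the same holds whenever $\boldsymbol\varepsilon$ is the first of the two leaves of $\Gamma_1$, which has probability $1/2$ given $\boldsymbol X^*$. Thus $\pi_i(h)\ge5/14>1/3$ for every level $h$ that occurs.

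**Step 3: The stakes.** Set $w_{ij}=0$ for $j>H_i$, and

$$w_{ij}=\frac{X_i(\boldsymbol\omega^i)\,\omega^i_j}{H_i\,\pi_i(H_i)}\qquad(j\le H_i).$$

Property (a) holds because $\Gamma_n,\dots,\Gamma_j$ are determined by $\varepsilon_n,\dots,\varepsilon_{j+1}$. Property (b) follows from Step 2 and $|X_i(\boldsymbol\omega^i)|\le16\|X_i\|_{H_i}$.

On the event $\{\boldsymbol\omega^i=\boldsymbol\varepsilon\}$ we have $\sum_jw_{ij}\varepsilon_j=X_i^*/\pi_i(h)$, where $h$ is the $i$-level of $\boldsymbol X^*$. This event therefore contributes exactly $X_i^*$ to the conditional expectation in (d).

Now negate all labels other than $\boldsymbol X(\boldsymbol\varepsilon)$. This preserves the joint law of $(\mathcal L,\boldsymbol\varepsilon)$ and leaves $\boldsymbol X^*$, $H_i$ and $\boldsymbol\omega^i$ unchanged. On $\{\boldsymbol\omega^i\ne\boldsymbol\varepsilon\}$ it changes the sign of $\sum_jw_{ij}\varepsilon_j$. That event therefore contributes zero, and (d) follows. □

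For subgaussian marginals with $\|X_i\|_p\le\sqrt p$, property (b) gives $\sum_jw_{ij}^2\le48^2$ for every coordinate and every outcome, whatever the dimension and the dependence.

## 4 Comparison with Independent Coefficients

**Theorem 2.** *Let $f:\Re^N\to\Re$ be convex of order at most $k$. Let $\boldsymbol X$ be a centered random vector with an arbitrary joint distribution. Let $\boldsymbol Y$ have independent, symmetric, $A$-regular coordinates. Suppose that*

$$\max\big\{1,\sqrt{k/L}\big\}\,\|X_i\|_L\le\|Y_i\|_{\max\{1,L/k\}}\qquad\text{for all $i$ and all }L\ge1.\tag{4.1}$$

*Then $\mathbb Ef(\boldsymbol X)\le\mathbb Ef(C_A\boldsymbol Y)$.*

The proof attaches a product distribution to each state of the martingale, in such a way that the expectation of $f$ decreases on average over time. Using an explicit auxiliary function in this way follows Burkholder [5], and the exchange of common for independent noise comes from Gaussian interpolation [6].

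*Proof.*

**Step 1: Reductions.** Both vectors are centered, so we may subtract an affine function and assume $f\ge0$. Conditioning $\boldsymbol X$ on finite $\sigma$-fields that increase to $\sigma(\boldsymbol X)$ preserves (4.1). By martingale convergence and Fatou's lemma, we may assume that $\boldsymbol X$ takes finitely many values. For an independent copy $\boldsymbol X'$, Jensen's inequality gives $\mathbb Ef(\boldsymbol X)\le\mathbb Ef(\boldsymbol X-\boldsymbol X')$. We may therefore assume that $\boldsymbol X$ is symmetric, at the cost of a factor $2$ in (4.1).

We will construct a bounded vector $\boldsymbol V^0$ with independent centered coordinates, not depending on $f$, such that

$$\mathbb Ef(\boldsymbol X)\le\mathbb Ef(\boldsymbol V^0).\tag{4.2}$$

Mollifications converge uniformly on bounded sets, so it suffices to prove (4.2) for a smooth $f$ satisfying (2.1).

**Step 2: Continuous time.** We realize Theorem 1 in the filtration $(\mathcal F_t)$ of one Brownian motion $B$ on $[0,n+1]$. Let $\mathcal L$ be a function of $B(1)$. Call the following unit intervals rounds $n,n-1,\dots,1$, in this order.

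Let $B_j(t)$ be the increment of $B$ accumulated in round $j$ up to time $t$, stopped on reaching $\pm1$. Let $\varepsilon_j$ be the sign of its final value. The final values are independent, symmetric and almost surely nonzero, so their signs are independent of their magnitudes. The mean magnitude is a universal constant $\theta>0$.

By (a), $s_i(t)=\theta^{-1}\sum_jw_{ij}B_j(t)$ is a continuous martingale. By (d) and Jensen's inequality,

$$\mathbb Ef(\boldsymbol X)\le\mathbb Ef(\boldsymbol s(n+1)).\tag{4.3}$$

Put $S_i(0)=0$ and, for $1\le h\le n$,

$$S_i(h)=\frac{24\cdot48}{\theta}\max_{1\le j\le h}\Big(\max\big\{1,\sqrt{k/j}\big\}\|X_i\|_j\Big),\qquad\Delta_{ih}=S_i(h)-S_i(h-1)\ge0 .$$

Write $\langle s_i\rangle$ for the quadratic variation. Property (b) gives

$$|s_i(t)|\le\frac{S_i(H_i)}{24},\qquad\tau_i(t):=\frac{5k\langle s_i\rangle_t}{S_i(H_i)}\le\frac{5S_i(H_i)}{24^2}\le\frac{S_i(H_i)}{100}.\tag{4.4}$$

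If $X_i=0$, we set $\tau_i=0$, and all terms belonging to coordinate $i$ below vanish. Finally, define

$$Q_{ih}(t)=P(H_i\ge h\mid\mathcal F_t),\qquad m_{ih}(t)=\big(Q_{ih}(t)+2^{-n}\big)^{1/(2k)}.$$

Each $Q_{ih}$ is a bounded martingale, and hence a constant plus a square integrable stochastic integral against $B$. Itô's formula gives a square integrable process $r_{ih}$ with

$$dm_{ih}=r_{ih}\,dB-\frac{(2k-1)\,r_{ih}^2}{2m_{ih}}\,dt.\tag{4.5}$$

Call coordinate $i$ *waiting* before round $H_i$ starts, and *active* afterwards. While it is waiting, $s_i=\tau_i=0$. Once it is active, $H_i$ is known by (a). From then on all the $m_{ih}$ are constant, and $m_{ih}\ge1$ for $h\le H_i$. In particular, $\tau_i$ is adapted.

**Step 3: The product distributions.** For $u\in[0,1]$, write $v=u(1-u)$. Let $\chi(v,m)=vm/(v+m)$, and define

$$T_i(t,u)=(3u^2-2u^3)\,s_i(t)-v\,\tau_i(t)+\sum_{h=1}^n\Delta_{ih}\,\chi\big(v,m_{ih}(t)\big).\tag{4.6}$$

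Primes will denote derivatives in $u$. Put $V_i=T_i'$ and $D_i=-T_i''$. Then

$$\int_0^1V_i(t,u)\,du=s_i(t).\tag{4.7}$$

For fixed $u$, write $dT_i=a_i\,dt+b_i\,dB$, so that $dV_i=a_i'\,dt+b_i'\,dB$. We claim that

$$a_i(t,0)=a_i(t,1)=0,\qquad2a_iD_i+k(b_i')^2\le0.\tag{4.8}$$

Drop the index $i$. The derivatives of $\chi$ are

$$\chi_v=\frac{m^2}{(v+m)^2},\qquad\chi_m=\frac{v^2}{(v+m)^2},\qquad(\chi_{vv},\chi_{vm},\chi_{mm})=\frac{2\,(-m^2,\ vm,\ -v^2)}{(v+m)^3}.$$

In particular, $\chi_{vm}^2=\chi_{vv}\chi_{mm}$ and $\chi_m/m\ge|\chi_{mm}|/2$. In the sums below, the derivatives are evaluated at $(v,m_h)$. Differentiating (4.6) twice gives

$$D=2\sum_h\Delta_h\chi_v+(1-2u)^2\sum_h\Delta_h|\chi_{vv}|-2\tau-6(1-2u)s.\tag{4.9}$$

*Waiting coordinate.* By (4.5),

$$2a=\sum_h\Delta_hr_h^2\Big(\chi_{mm}-\frac{(2k-1)\chi_m}{m_h}\Big)\le-k\sum_h\Delta_hr_h^2|\chi_{mm}|,$$

and $a$ vanishes when $v=0$. Also $b'=(1-2u)\sum_h\Delta_h\chi_{vm}r_h$. Since $s=\tau=0$, we have $D\ge0$, and the Cauchy–Schwarz inequality with (4.9) gives

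$$(b')^2\le D\sum_h\Delta_hr_h^2|\chi_{mm}|.$$

These two bounds imply (4.8).

*Active coordinate.* Write $ds=\rho\,dB$ and $S=S(H)$. Then $a=-5kv\rho^2/S$ and $b'=6v\rho$. For $h\le H$ we have $m_h\ge1$, and $v\le1/4$, so $\chi_v\ge0.64$. By (4.4) and (4.9),

$$D\ge(1.28-0.02-0.25)\,S\ge S.$$

Therefore $2aD+k(b')^2\le kv\rho^2(36v-10)\le0$. Again $a$ vanishes when $v=0$. This proves (4.8).

**Step 4: Proof of (4.2).** For $\boldsymbol u\in[0,1]^N$, let $\boldsymbol V(t,\boldsymbol u)=(V_i(t,u_i))_{i\le N}$, and put

$$M(t)=\int_{[0,1]^N}f(\boldsymbol V(t,\boldsymbol u))\,d\boldsymbol u.$$

All the processes in (4.6) are bounded, and the $m_{ih}$ are bounded away from zero. We may thus apply Itô's formula for each $\boldsymbol u$, take expectations and integrate over $\boldsymbol u$. By (2.1), the drift of $f(\boldsymbol V(t,\boldsymbol u))$ is at most

$$\sum_{i=1}^N\Big(a_i'\,\partial_if+\frac k2(b_i')^2\,\partial_{ii}f\Big).$$

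Integrate the $i$th first-order term by parts in $u_i$. The boundary terms vanish by (4.8), and the derivative of $\partial_if(\boldsymbol V)$ in $u_i$ is $-D_i\,\partial_{ii}f$. Hence

$$\mathbb EM(n+1)-M(0)\le\frac12\,\mathbb E\int_0^{n+1}\!\!\int_{[0,1]^N}\sum_{i=1}^N\big(2a_iD_i+k(b_i')^2\big)\,\partial_{ii}f\ d\boldsymbol u\,dt\le0,$$

where the last step uses (4.8) and $\partial_{ii}f\ge0$.

By (4.7) and Jensen's inequality, $M(n+1)\ge f(\boldsymbol s(n+1))$. The state at time $0$ is deterministic. Thus $M(0)=\mathbb Ef(\boldsymbol V^0)$, where $V_i^0=V_i(0,U_i)$ and the $U_i$ are independent and uniform on $[0,1]$. Together with (4.3), this proves (4.2).

**Step 5: Comparison of $\boldsymbol V^0$ with $\boldsymbol Y$.** At time $0$ we have $D_i\ge0$, so $V_i(0,\cdot)$ is nonincreasing and

$$T_{V_i^0}(u)=T_i(0,u)=\sum_h\Delta_{ih}\,\chi\big(v,m_{ih}(0)\big).$$

This function is symmetric about $u=1/2$. By (c), $m_{ih}(0)\le(3\cdot2^{-h})^{1/(2k)}\le2\cdot2^{-h/(2k)}$. By (4.1), $S_i(h)\le C\|Y_i\|_{\max\{1,h/k\}}$.

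Let $u=2^{-p}$ with $p\ge1$. For $j=0,1,\dots$, consider the indices $h$ with $2kpj<h\le2kp(j+1)$. For each of them,

$$\chi\big(v,m_{ih}(0)\big)\le\min\{u,m_{ih}(0)\}\le\min\{u,2u^j\}\le4u\,2^{-j}.$$

Their increments $\Delta_{ih}$ sum to at most $C\|Y_i\|_{2p(j+1)}$. By (2.2) and Lemma 2,

$$T_{V_i^0}(u)\le Cu\sum_{j\ge0}2^{-j}\|Y_i\|_{2p(j+1)}\le C_A\,u\,\|Y_i\|_p\le C_A\,T_{Y_i}(u).$$

By symmetry, $T_{V_i^0}\le C_AT_{Y_i}$ on all of $[0,1]$. The convex order criterion of Section 2.2 now gives $\mathbb Ef(\boldsymbol V^0)\le\mathbb Ef(C_A\boldsymbol Y)$. □

## 5 The Scaling Factor for Regret

### 5.1 All Problems of a Given Order

Let $\kappa(k,\alpha,\xi)$ be the infimum of the numbers $K\ge1$ for which (1.4) holds for every problem (1.1) of order at most $k$, in every dimension. It is infinite if there is no such $K$.

**Theorem 3.** *Let $k\ge2$ be an integer and $\alpha\in[0,1)$. Let $\xi$ be nonzero and symmetric, with finite moments of all orders. Then $\kappa(k,\alpha,\xi)$ is finite if and only if $\xi$ is $A$-regular for some $A$. In that case*

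$$c_A\,\Lambda(k,\alpha,\xi)\le\kappa(k,\alpha,\xi)\le C_A\,\Lambda(k,\alpha,\xi).$$

*Proof.*

**Step 1: The upper bound.** Let $\xi$ be $A$-regular. Then $\Lambda$ is finite by (2.2). Let $\boldsymbol x$ be optimal for the mean vector $\boldsymbol\mu$, and put $f(\boldsymbol z)=R(\boldsymbol x,\boldsymbol\mu+\boldsymbol z)$. This function is nonnegative, convex and of order at most $k$, with $f(\boldsymbol 0)=0$. Consequently

$$f(\boldsymbol z)\le\tfrac12f(2\boldsymbol z)\le\tfrac12\big(f(2\boldsymbol z)+f(-2\boldsymbol z)\big).\tag{5.1}$$

Fix $P\in\mathbb P$. The CVaR under $P$ is the largest expectation under a probability measure $Q$ with $dQ/dP\le1/(1-\alpha)$; see [8, Chapter 4]. Draw $\tilde{\boldsymbol c}$ from such a $Q$, and let $\boldsymbol X=2\varepsilon(\tilde{\boldsymbol c}-\boldsymbol\mu)$ for an independent fair sign $\varepsilon$. Then $\boldsymbol X$ is centered, and $\mathbb E_QR(\boldsymbol x,\tilde{\boldsymbol c})\le\mathbb Ef(\boldsymbol X)$ by (5.1). With $p=\max\{L,\ell\}$,

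$$\|X_i\|_L\le\|X_i\|_p\le2(1-\alpha)^{-1/p}\sigma_i\|\xi\|_p\le4\sigma_i\|\xi\|_p .$$

Hence (4.1) holds for $\boldsymbol Y=4\Lambda\,\boldsymbol\sigma\circ\boldsymbol\xi$. Apply Theorem 2 and take the supremum over $Q$ and $P$:

$$W_\alpha\le\sup_{P\in\mathbb P}\mathrm{CVaR}^P_\alpha\big(R(\boldsymbol x,\tilde{\boldsymbol c})\big)\le\mathbb ER(\boldsymbol x,\boldsymbol\mu+C_A\Lambda\,\boldsymbol\sigma\circ\boldsymbol\xi)=I_0(C_A\Lambda)\le I_\alpha(C_A\Lambda).$$

The equality holds because a solution that is optimal for the mean minimizes expected regret.

**Step 2: A family of test problems.** From now on, suppose that $K$ satisfies (1.4) for all problems of order at most $k$. Let $p\ge q\ge2$, and let $m\ge1$ be an integer with $m(p-1)/(q-1)\le k$. We prove that

$$m\|\xi\|_p\le K\|\xi_1+\dots+\xi_m\|_q.\tag{5.2}$$

On $\Re^J$, consider the $C^2$ convex function $G(\boldsymbol z)=\Sigma^{p/q}$, where $\Sigma=\sum_j|z_j|^q$. For $\boldsymbol z\ne\boldsymbol0$,

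$$\nabla^2G=p\,\Sigma^{p/q-1}\Big((q-1)E+(p-q)\frac{\boldsymbol w\boldsymbol w^T}{\Sigma}\Big),$$

where $E=\mathrm{diag}(|z_j|^{q-2})$ and $w_j=|z_j|^{q-2}z_j$. The Cauchy–Schwarz inequality gives $\boldsymbol w\boldsymbol w^T\preceq\Sigma E$. The matrix in parentheses is thus at most $(p-1)E$, and its diagonal is at least $(q-1)E$. So $G$ has order at most $(p-1)/(q-1)$.

Divide $N=mJ$ coordinates into $J$ blocks of size $m$, and let $Z(\boldsymbol c)$ be $G$ evaluated at the block sums. By Cauchy–Schwarz within each block, $Z$ has order at most $m(p-1)/(q-1)\le k$. It has the form (1.1), with $g$ the convex conjugate of $Z$ and $\mathcal X$ the domain of $g$. Moreover $R(\boldsymbol0,\boldsymbol c)=Z(\boldsymbol c)$.

Take $\mu_i=0$ and $\sigma_i=1$. Under any centered distribution, every decision has expected regret at least $\mathbb EZ(\tilde{\boldsymbol c})$. Making all coordinates equal therefore gives

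$$W_\alpha\ge J^{p/q}m^p\|\xi\|_p^p.$$

On the other hand, $I_\alpha(K)\le\mathrm{CVaR}_\alpha(Z(K\boldsymbol\xi))$. By the law of large numbers in $L^{p/q}$, the variable $J^{-p/q}Z(K\boldsymbol\xi)$ converges in $L^1$ to $K^p\|\xi_1+\dots+\xi_m\|_q^p$ as $J\to\infty$. Since $\mathrm{CVaR}_\alpha$ is continuous on $L^1$, (5.2) follows.

**Step 3: Regularity is necessary.** In (5.2), take $m=1$ and $p=1+k(q-1)$. Then $p\ge\max\{3q/2,\,kq/2\}$, so

$$\|\xi\|_{3q/2}\le K\|\xi\|_q,\qquad\|\xi\|_{kq/2}\le K\|\xi\|_q\qquad(q\ge2).\tag{5.3}$$

Using the first inequality twice gives $\|\xi\|_{2q}\le K^2\|\xi\|_q$ for $q\ge2$. For $1\le q\le2$, the ratio $\|\xi\|_{2q}/\|\xi\|_q$ is at most $\|\xi\|_4/\|\xi\|_1$. Hence $\xi$ is regular. Let $A$ now be any regularity constant of $\xi$.

**Step 4: The terms of (1.5) with $L\ge\ell$.** If $L\ge k$, the second inequality in (5.3) with $q=2L/k$ gives $\|\xi\|_L\le AK\|\xi\|_{L/k}$. If $1\le L\le k$, use (5.2) with $q=2$, $p=L+1$ and $m=\lfloor k/L\rfloor\ge k/(2L)$:

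$$\sqrt{k/(2L)}\,\|\xi\|_L\le K\|\xi\|_2\le AK\|\xi\|_1.$$

All these terms are therefore at most $\sqrt2AK$.

**Step 5: The terms with $L\le\ell$.** Each of these is at most $\sqrt k\,\|\xi\|_\ell/\|\xi\|_1$. Let $g=0$, and let $\mathcal X$ consist of the $0$-$1$ vectors that are constant on each of $J$ blocks of size $k$. By Lemma 1 the order is $k$. Put $\delta=\frac12\mathrm{CVaR}_\alpha(\xi^+)$, $\mu_i=-\delta$ and $\sigma_i=1$.

Given $\boldsymbol x$, use the coupling $\tilde c_i=-\delta+(1-2x_i)\xi$. Every block then contributes at least $k[\xi-\delta]^+\ge k(\xi^+-\delta)$ to the regret. Hence $W_\alpha\ge Jk\delta$.

In the independent model, the regret of $\boldsymbol x=\boldsymbol0$ is at most a sum of $J$ independent copies of $K[\xi_1+\dots+\xi_k]^+$. Each copy has mean at most $K\sqrt k\,\|\xi\|_2/2$. Dividing by $J$ and letting $J\to\infty$ gives

$$\sqrt k\ \mathrm{CVaR}_\alpha(\xi^+)\le K\|\xi\|_2\le AK\|\xi\|_1.$$

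Since $2^{-\ell}=(1-\alpha)/2$, Lemma 2 gives

$$\mathrm{CVaR}_\alpha(\xi^+)\ge\frac{T_\xi(2^{-\ell})}{1-\alpha}\ge c_A\|\xi\|_\ell.$$

Together with Step 4, this proves $\Lambda\le C_AK$. □

Table 1 follows by substitution in (1.5). For Weibull tails of shape $r$, the norm $\|\xi\|_p$ is of order $p^{1/r}$, and the Gaussian and Laplace laws behave as $r=2$ and $r=1$. For a bounded law, all the norms are comparable. For the standard lognormal law, $\|\xi\|_{2p}/\|\xi\|_p=e^{p/2}$ is unbounded.

### 5.2 Individual Problems

Theorem 3 concerns the worst problem of a given order. For expected regret and light tails, the order determines the factor of every single problem.

**Theorem 4.** *Let $\xi$ be nonzero and symmetric with finite moments, and suppose that $\|\xi\|_{\lambda p}\le\gamma\sqrt\lambda\,\|\xi\|_p$ for all $\lambda,p\ge1$. Fix a problem (1.1) of order exactly $k$. Let $K^*$ be the infimum of the $K\ge1$ for which this problem satisfies (1.4) with $\alpha=0$. Then*

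$$\sqrt k\le K^*\le C_\gamma\sqrt k,$$

*where $C_\gamma$ depends only on $\gamma$.*

The hypothesis holds for the Gaussian law with a universal $\gamma$, and for a bounded law with $\gamma=\|\xi\|_\infty/\|\xi\|_1$.

*Proof.* The variable $\xi$ is $\sqrt2\gamma$-regular, and $\Lambda(k,0,\xi)\le\gamma\sqrt k$. Step 1 of the previous proof is valid for every real $k\ge1$ and gives the upper bound.

Conversely, suppose that $K$ satisfies (1.4). Fix $\boldsymbol v$ and $t>0$, and put $\sigma_i=t|v_i|$. By symmetry, $\boldsymbol\mu+t\xi\boldsymbol v$ has the required marginals. The minimum expected regret is $\mathbb EZ(\tilde{\boldsymbol c})-Z(\boldsymbol\mu)$, so

$$\mathbb EZ(\boldsymbol\mu+t\xi\boldsymbol v)\le\mathbb EZ(\boldsymbol\mu+Kt\,\boldsymbol v\circ\boldsymbol\xi)\qquad\text{for all }\boldsymbol\mu.$$

Averaging over $\boldsymbol\mu$ gives the same inequality for every mollification $F$ of $Z$. The derivatives of $F$ have polynomial growth, so both sides can be expanded to second order in $t$. This yields (2.1) with $K^2$ in place of $k$. Hence $k\le K^2$. □

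### 5.3 Interval Data

Theorem 2 also relates the classical minmax regret model [10] to an average.

**Proposition 1.** *Let (1.1) have order at most $k$, let $\Omega=\prod_i[\mu_i-\sigma_i,\mu_i+\sigma_i]$, and let $\xi$ be a fair sign. Then*

$$I_0(1)\le\inf_{\boldsymbol x\in\mathcal X}\max_{\boldsymbol c\in\Omega}R(\boldsymbol x,\boldsymbol c)\le I_0(C\sqrt k).$$

*Proof.* The first inequality bounds an average by a maximum. For the second, take $\boldsymbol x$ and $f$ as in (5.1), and fix $\boldsymbol c\in\Omega$. Apply (5.1) and Theorem 2 with $\boldsymbol X=2\varepsilon(\boldsymbol c-\boldsymbol\mu)$, $\boldsymbol Y=2\sqrt k\,\boldsymbol\sigma\circ\boldsymbol\xi$ and $A=1$. □

## 6 Examples

**Example 1 (Selection, trees and scheduling).** The edges of a polymatroid base polytope are parallel to differences of two unit vectors, so $k\le2$. This covers subset selection and spanning trees. It also covers minimizing total completion time on one machine with uncertain processing times, where the feasible vectors are the permutations of $(1,\dots,N)$. With Gaussian marginals, $I_\alpha(1)\le W_\alpha\le I_\alpha(C\sqrt\ell)$ for any number of items.

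**Example 2 (Resource allocation).** Let $\mathcal X$ be defined by $m$ linear constraints and finite bounds on the variables, with $g=0$. In the relative interior of an edge, at most $m+1$ variables lie strictly between their bounds. Hence $k\le m+1$, and the scaling factor is controlled by the number of resources, whatever the number of activities. Interval minmax regret is NP-hard for general linear programs (Averbakh and Lebedev [2]). Proposition 1 places its value between two expectations, each of which can be estimated by solving sampled deterministic programs.

**Example 3 (Assignment).** For the $n\times n$ assignment problem with $n\ge2$, adjacent vertices differ along one alternating cycle, so $k=2n$. By Theorem 4, the factor for expected regret with Gaussian marginals is of order $\sqrt n$.

**Example 4 (Quadratic costs).** Let $\mathcal X=\Re^N$ and $g(\boldsymbol y)=\frac12\boldsymbol y^TQ\boldsymbol y$ with $Q$ positive definite. The order is the largest eigenvalue of $Q^{-1}$ after it is rescaled to have unit diagonal.

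## 7 Conclusions

For symmetric location–scale marginals with finite moments, we have characterized when worst-case dependence can be replaced by independence and a dimension-free scaling of the noise. When it can, formula (1.5) gives the scaling over all problems of a given order, up to constants depending on the regularity of the marginal law. Theorem 2 itself allows different and asymmetric marginals for the dependent vector. It also applies to any finite convex cost, such as the recourse function of a two-stage program.

The constants in the upper bounds are large, and we have not optimized them. The lower bounds in the first two rows of Table 1 are attained by $0$-$1$ problems. The necessity of regularity and the term $k^{1/r}$ for $r<2$ are proved with nonlinear convex programs, and we have not shown that linear programs exhibit them. A matching formula for asymmetric marginal laws also remains open.
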